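# Verifying Decision Tree Policies for a Point Mass Is Decidable on a Line and Undecidable in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural policies are distilled into decision trees so that their safety can be proved. We determine when this can be done algorithmically, over an infinite horizon, for discrete-time, noise-free chains of integrators. The trees have constant rational actions at their leaves, and the safe set is a bounded box. We show that safety is decidable if the plant consists of single integrators and at most one double integrator, and undecidable for every other fixed plant in the family. In particular, it is decidable for a point mass on a line and undecidable for a point mass in the plane. We also consider the toy Pong game used to introduce verifiable policy extraction. For any sufficiently short fixed frame length, with the paddle starting at the center, it is undecidable whether a given tree ever loses. In each undecidable case, the hard policies are either safe or fail on an open set of initial states. The proofs show that a finite automaton can check solutions of Diophantine equations by watching two rotations with unknown angles.

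## 1 Introduction

Bastani, Pu, and Solar-Lezama [4] proposed making reinforcement learning verifiable by extracting a decision tree from a neural policy. They proved a tree correct for a toy version of Pong, using an inductive invariant. For cart-pole, they proved safety for ten steps, and suggested finding an invariant set to handle the infinite horizon. Their work raises a basic question: on which plants can every decision tree policy be verified for all time?

Frictionless motion appears to be the most favorable case. A tree with constant leaves can only add one of finitely many rational vectors to the state. If the state must remain bounded, then the closed loop is a finite automaton driven by a motion on a torus, and the automaton cannot influence that motion. It has no counter or stack to write to, so the usual simulations of Turing machines are unavailable.

We show that verification is nevertheless undecidable, except on the very simplest of these plants. The reason is that a verifier must consider every initial velocity in a range, and velocities can encode arbitrarily long data. A policy can use one rotation to scan a multidimensional grid, and a second rotation to draw a simplex in that grid. It can then check whether the simplex encodes a solution of a Diophantine equation, and fail only if it does. Our contributions are:

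- We classify all chains of integrators according to whether safety of constant-leaf trees in a bounded box is decidable (Theorem 3.1). The double integrator is decidable. Two double integrators, or one triple integrator, are undecidable.
- We prove that correctness for toy Pong is undecidable at every sufficiently short frame length, when the paddle starts at the center (Theorem 3.2). The game is fixed, and the tree is the only input.
- We show that searching for a semialgebraic invariant is incomplete even for the double integrator (Theorem 3.4), where our decision procedure succeeds.

**Related work.** The closest result is due to Schilling et al. [17], who prove that safety of tree policies in continuous time is undecidable. Schilling and Zimmermann [18] prove a similar result for neural controllers. Both store the counters of a two-counter machine in unbounded state variables. Piecewise affine maps are already undecidable on bounded planar domains [13], using pieces that expand and contract the state. Related results hold for continuous-time systems with piecewise constant derivatives [3], and for pinball with engineered obstacles [1]. For our integrators, all pieces have the same linear part, and its eigenvalues equal one. In Pong, the ball moves in an empty rectangle.

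Parametric timed automata with three clocks are undecidable [2], but there the automaton resets the clocks. For a fixed torus rotation, model checking is decidable under effectiveness assumptions [6]. The first-order theory of a single Sturmian word with addition is decidable uniformly in its slope [10], and our positive result is in the same spirit. Several irrational scales are known to make first-order theories with addition undecidable [11]. Our automata cannot add positions.

We borrow the use of the environment as memory for a reactive policy [15], and the classical definition of squaring through $\operatorname{lcm}(z,z+1)$ [16]. Our other tools are continued fractions, Christoffel words [5], the equivalence of automata and monadic logic [8, 9], and the negative solution of Hilbert's tenth problem [14].

## 2 Automata on Rotations

We first study what an automaton can learn by watching a motion that it does not control. All proofs are in Appendix A.

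**Problem formulation.** Write $\{y\}$ for the fractional part of $y$. A *clock* is a sequence $y_k=y_0+k\alpha$ with $\alpha\in(0,1/3)$. An index $k\ge1$ is a *wrap* if $\{y_k\}<\alpha$. A *signal* is a sequence $x_k\in\mathbb R/\mathbb Z$ of one of two kinds.

- A *linear* signal satisfies $x_k=\xi+\beta(Nk-\kappa\lfloor y_k\rfloor)$ whenever $k+1$ is not a wrap. Here $N\ge1$ is an integer and $\kappa\in\{0,1\}$. An ordinary rotation has $N=1$ and $\kappa=0$; the general form is needed for Pong.
- A *quadratic* signal satisfies $x_k=\xi+2(y_0+\dots+y_{k-1})$.

Each index receives a *mark*. The mark $-$ is allowed only if $x_k\in[-1/20,0)$, the mark $+$ only if $x_k\in[0,1/20)$, and the mark $\circ$ only if $x_k$ is farther than $1/40$ from zero. An index marked $-$ or $+$ is *near*.

An *observation* is the infinite word that records, for each $k$, its mark and whether it is a wrap. A finite automaton *fires* on an observation if it accepts some prefix of it.

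**The grid.** We use the subtractive continued fraction of $\alpha$. Start from
$$(\delta_{-1},q_{-1},p_{-1})=(1,0,-1),\qquad(\delta_0,q_0,p_0)=(\alpha,1,0).$$
As long as $\delta_{j-1}>0$, let $b_j=\lceil\delta_{j-2}/\delta_{j-1}\rceil$ and
$$(\delta_j,q_j,p_j)=b_j(\delta_{j-1},q_{j-1},p_{j-1})-(\delta_{j-2},q_{j-2},p_{j-2}).$$
Then $\delta_j=q_j\alpha-p_j$, the $\delta_j$ are nonnegative and decreasing, and the $q_j$ are increasing.

We describe automata by formulas of monadic second-order logic (MSO) on finite words. Every MSO sentence can be effectively converted to an equivalent deterministic finite automaton [8, 9].

**Lemma 2.1.** *For every $r$, there is an MSO formula with the following properties.*

*(i) If it holds on a prefix of an observation, then $\delta_{r+1}>0$, and it defines an origin $k_0$ with $\{y_{k_0}\}<\delta_{r+1}$ together with the positions*
$$k(c)=k_0+\sum_{j=0}^r c_jq_j,\qquad 0\le c_j\le b_{j+1}-2.$$
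*For each of these, $k(c)+1$ is not a wrap, and $\lfloor y_{k(c)}\rfloor=\lfloor y_{k_0}\rfloor+\sum_jc_jp_j$.*

*(ii) Any integers $b_1,\dots,b_{r+2}\ge4$ occur for an open interval of $\alpha$. For such $\alpha$ and any $y_0$, the formula holds on all sufficiently long prefixes.*

We call $c$ a *grid point*, and $c_j$ its *digit* at *level* $j$. On the grid, a linear signal is an affine function of $c$, and a quadratic signal is a quadratic function of $c$.

**Theory.** Fix a $\Sigma^0_1$-complete set $H$ of positive integers, such as the halting set, and let $I_n=\big(\frac1{2n+5},\frac1{2n+4}\big)$.

**Theorem 2.2.** *There is a single finite automaton such that the following hold for linear signals, for all $n$, $N$, and $\kappa$.*

*(i) If $n\notin H$, it fires on no observation with $\alpha\in I_n$.*

*(ii) If $n\in H$, it fires on every observation for a nonempty open set of $(\alpha,y_0,\beta,\xi)$ with $\alpha\in I_n$. We may require $\beta>0$ to be arbitrarily small, and $y_0$ and $\xi$ to lie in prescribed intervals of length one.*

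**Theorem 2.3.** *Given $n$, we can compute a finite automaton with the following properties for quadratic signals. If $n\notin H$, it never fires. If $n\in H$, it fires on every observation for a nonempty open set of $(\alpha,y_0,\xi)\in(0,1/3)\times(0,1)^2$.*

## 3 Verification

A *decision tree policy* has tests $s_i<\theta$ or $s_i\le\theta$ at its internal nodes and a constant action at each leaf. All thresholds and actions are rational. A *box* is a product of bounded intervals with rational endpoints, each of which may be open or closed.

**Correctness for integrators.** A *chain of length $d$* has state $s\in\mathbb R^d$, action $a\in\mathbb R$, and dynamics
$$s_i'=s_i+s_{i+1}\quad(i<d),\qquad s_d'=s_d+a.$$
Other rational step sizes reduce to this one by rescaling. We consider plants made of chains of lengths $d_1,\dots,d_m$, each with its own action. A point mass in $\mathbb R^m$ consists of $m$ chains of length two.

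The *safety problem* for a fixed plant takes a decision tree policy, an initial box, and a safe box. It asks whether every trajectory from the initial box remains in the safe box forever.

**Theorem 3.1.** *If $\sum_i(d_i-1)\le1$, then the safety problem is decidable. Otherwise it is $\Pi^0_1$-complete, even under the promise that the policy is either safe or fails on a nonempty open set of initial states.*

In the decidable case, the closed loop is an automaton driven by one rotation. It suffices to consider rational angles, whose periods are generated by two concatenation rules. Our procedure applies these rules inside the transition monoid of the automaton until nothing new appears.

**Correctness for toy Pong.** We use the dimensions and speed ranges of [4]. The state is $(x,y,v_x,v_y,x_p)$. In each *frame*, the ball travels for time $h$ in the court $[0,30]\times[0,20]$, with mirror reflection at the boundary. The action moves the paddle center $x_p$ by $-2h$, $0$, or $2h$, clipped to $[0,30]$. The paddle speed is not stated in [4], so we have set it to the top horizontal speed of the ball.

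The game is lost if the ball touches the floor during a frame that ends with $|x-x_p|\ge4$. A *serve* is a state with
$$x_p=15,\quad x\in[14,16],\quad y\in[10,20],\quad|v_x|\le2,\quad1\le|v_y|\le2.$$

**Theorem 3.2.** *There is $h_0>0$ such that, for every fixed rational $h\in(0,h_0]$, it is $\Pi^0_1$-complete to decide whether a given decision tree policy never loses from any serve. This holds under the promise that the policy either never loses or loses on a nonempty open set of serves.*

The method of [4] checks a bounded-horizon condition, namely that play returns to the initial set. Our set of serves is not assumed to have this property, because the paddle need not return to the center.

**Invariants.** An *inductive invariant* is a set of safe states that contains the initial states and is mapped into itself by the closed loop.

**Corollary 3.3.** *In the game of Theorem 3.2, no computable function of a losing tree bounds the length of its shortest losing play. For every sound proof system whose proofs can be checked algorithmically, some tree never loses but has no proof of this fact. In particular, some tree that never loses has no semialgebraic inductive invariant.*

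Invariants can fail even where verification is decidable.

**Theorem 3.4.** *Some safe instance of the safety problem for one double integrator has no semialgebraic inductive invariant.*

## 4 Conclusion

We have located the boundary of decidability for constant-leaf tree policies on bounded integrator systems, and shown that toy Pong with short frames lies beyond it. The lower bounds are worst-case statements about exact dynamics. They do not apply under persistent noise, and do not imply that trees learned in practice are hard to verify. They do imply that a guarantee of verifiability must use more than the tree structure, for example a robustness margin or an invariant learned along with the policy. Two cases from [4] remain open: Pong with $h=1$, and cart-pole, whose pole dynamics lie outside our family.

## A Proofs

Every computably enumerable set is Diophantine [14]. Introducing variables for subterms and using $(z+z')^2=z^2+2zz'+z'^2$, we obtain a fixed finite system $\mathcal E$ of equations of the forms
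$$z_i=1,\qquad z_i+z_j=z_l,\qquad z_j=z_i^2,$$
which has a solution in positive integers with $z_1=n$ exactly when $n\in H$.

We write $e_j$ for the unit vector at level $j$, and $e_I=\sum_{j\in I}e_j$.

### A.1 Proof of Lemma 2.1

**Return maps.** Consider rotation by $\delta_{j-1}$ on the circle $[0,\delta_{j-2})$, started at $z\in[0,\delta_{j-1})$. If $z+\delta_j<\delta_{j-1}$, it first returns to $[0,\delta_{j-1})$ after $b_j$ steps, at $z+\delta_j$. Otherwise, it first returns after $b_j-1$ steps, at $z+\delta_j-\delta_{j-1}$. Thus the return map is rotation by $\delta_j$, and the shorter return occurs exactly when the landing point is below $\delta_j$.

**The formula.** Let $T_0$ be the set of all positions and $T_1$ the set of wraps. A *$j$-gap* is an interval $[k,k')$ between consecutive elements of $T_j$. It is *short* if $k'\in T_{j+1}$, and *long* otherwise. The formula asserts that there are sets $T_2,\dots,T_{r+2}$ such that:

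1. For $0\le j\le r+1$, the set $T_{j+1}$ is contained in $T_j\setminus\{\min T_j\}$ and contains no two consecutive elements of $T_j$.
2. The set $T_{r+2}$ has at least two elements.
3. For each $1\le j\le r+1$, there is a residue $\nu_j$ modulo 3 such that the number of $(j-1)$-gaps is congruent to $\nu_j$ in every long $j$-gap, and to $\nu_j-1$ in every short one.

We claim that $T_j$ is the set of positions $k>\min T_{j-1}$ with $\{y_k\}<\delta_{j-1}$. This holds for $j=1$. If it holds up to $j$, each $j$-gap contains $b_j$ or $b_j-1$ gaps of the previous level. Both long and short gaps occur, by conditions 1 and 2. Condition 3 then forces the short gaps to be exactly those with count $b_j-1$. The description of the return map gives the claim for $j+1$, and also gives $\delta_j>0$.

**The grid.** A long $j$-gap consists of $b_j-1$ long $(j-1)$-gaps followed by a short one. A short $j$-gap has one fewer long subgap. By induction, long $j$-gaps have length $q_j$ and short ones have length $q_j-q_{j-1}$. Across a long $j$-gap, $\{y_k\}$ increases by $\delta_j$, so $\lfloor y_k\rfloor$ increases by $p_j$.

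Let $k_0=\min T_{r+2}$. The $(r+1)$-gap starting at $k_0$ is long. Select the positions in it whose enclosing gaps are long at every level. These are exactly the positions $k(c)$, which proves (i).

For (ii), take $\alpha=1/(b_1-1/(b_2-\dots-1/(b_{r+2}-\theta)))$ with $\theta\in(0,1)$. The orbit returns infinitely often to $[0,\delta_{r+1})$, and the sets in the claim satisfy conditions 1–3 on long prefixes. ∎

We record what else MSO can express. The digit $c_j$ counts the $j$-gaps completed since the last element of $T_{j+1}$. Hence a formula can compare a digit with a constant, test its parity, and test whether it is maximal. It can also increment a digit, or set lower digits to constants, provided that all digits below the one changed are constants.

The *path* to $c$ starts at $0$ and raises the digits one unit at a time, from level $r$ downward. Its positions are the elements of $T_j$ between $k(c)$ and the preceding element of $T_{j+1}$, for $0\le j\le r$. Thus the path is definable as well.

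### A.2 Proof of Theorem 2.2

By Lemma 2.1,
$$x_{k(c)}\equiv x_{k_0}+\sum_jc_ju_j\pmod 1,$$
where $u_j\in(-1/2,1/2]$ is congruent to $\beta t_j$ and $t_j=Nq_j-\kappa p_j$. For a near point $c$, let $G(c)\in[-1/20,1/20)$ represent $x_{k(c)}$. If $c$ and $c+e_j$ are both near, then $G(c+e_j)-G(c)=u_j$.

Level 0 will read the input, level 1 is unused, and level 2 serves as a ruler. Higher levels hold unknowns and auxiliary values. The number of levels depends only on $\mathcal E$. The formula consists of the grid formula and the following tests.

**A simplex.** Let $\Delta$ be the set of grid points with $c_0=c_1=0$ whose entire path is marked $-$. We require $0\in\Delta$. Whenever $c\in\Delta$ has zero digits below a level $j\ge2$, we require $c+e_j$ to be a near grid point.

Let $\eta=-G(0)$. The grid is finite, so each axis $j\ge2$ leaves $\Delta$ at a point marked $+$. Hence $u_j>0$. Induction along paths gives
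$$\Delta=\Big\{c\in\mathbb Z_{\ge0}^{r+1}:c_0=c_1=0,\ \sum_jc_ju_j<\eta\Big\}.$$

**Integer values.** For $c\in\Delta$ with $c_2=0$, let
$$R(c)=\max\{i:c+ie_2\in\Delta\}=\Big\lceil\Big(\eta-\sum_jc_ju_j\Big)\Big/u_2\Big\rceil-1.$$
We require that every $R(c)$ is even, that $R(0)\ge2$, and that $e_j\in\Delta$ for $j\ge3$.

The difference $R(c)-R(c+e_j)$ is the floor or the ceiling of $u_j/u_2$. It is even, so it has a constant value $2w_j\ge0$. Writing $R(0)=2(1+w_*)$, we obtain
$$R(c)=2\Big(1+w_*-\sum_{j\ge3}c_jw_j\Big).$$

Conversely, every nonnegative integer vector $c$ supported on levels $j\ge3$ with $\sum_jc_jw_j\le w_*$ lies in $\Delta$. Indeed, a step along its path lowers the ceiling expression by at most $2w_j+1$, so by induction that expression stays positive. Since $\Delta$ is finite, it follows that every $w_j\ge1$.

Let $Z(c)$ say that $c\in\Delta$ and $R(c)=2$. For vectors supported on levels $j\ge3$, we have shown that
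$$Z(c)\iff\sum_jc_jw_j=w_*.$$

**Arithmetic.** Each test below uses a fresh level $m$.

- To enforce $\sum_{I}w_i=\sum_{I'}w_i$, require $Z(e_m+e_I)$ and $Z(e_m+e_{I'})$. This also makes copies of values, which handles repeated summands.
- To enforce $w_i=1$, require $R(e_m)=4$ and $Z(e_m+e_i)$.
- To enforce $w_j=w_i^2$, introduce levels with $w_{i'}=w_i+1$ and $w_l=w_j+w_i$, and require $Z(e_m+e_l)$. Then require that exactly two points $e_m+ke_i+k'e_{i'}$ satisfy $Z$, one with $k=0$ and one with $k'=0$.

The last test concerns the nonnegative solutions of $kw_i+k'(w_i+1)=w_l$. The two given solutions show that $w_l=\mu w_i(w_i+1)$ for an integer $\mu\ge1$. There are then $\mu+1$ solutions, so $\mu=1$ and $w_j=w_i^2$. Thus we can enforce $\mathcal E$.

**The input.** Let $l$ be the level of $z_1$, and require $Z(e_m+e_l)$ for a fresh $m$. Then $R:=R(e_m)=2w_l+2$. For $0\le i\le R$, require the row
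$$e_m+ie_2+ke_0\qquad(k=0,1,\dots)$$
to begin with some number $\ell_i$ of points marked $-$, followed by a grid point marked $+$. Then $u_0>0$ and $\ell_i=\lceil(\eta-u_m-iu_2)/u_0\rceil$. The differences $\ell_i-\ell_{i+1}$ therefore take at most two consecutive values.

Require that the parities of the $\ell_i$ alternate, that $\ell_{R-1}=2$, and that $\ell_R=1$. All differences are then 1, so $\ell_0=2w_l+3$. Finally, require the first $+$ in row 0 to have the maximal digit $b_1-2$. This gives $b_1=2w_l+5$.

If $\alpha\in I_n$, then $b_1=2n+5$. Firing therefore implies $w_l=n$, and so $n\in H$. This proves (i).

**Realizing a solution.** Suppose that $n\in H$. Assign values $w_j$ from a solution, taking $w_*$ large enough that every fresh level has a positive value. For small $\varepsilon>0$, all tests pass with
$$u_0=u_2=\varepsilon,\qquad u_j=2w_j\varepsilon\quad(j\ge3),\qquad\eta=(2w_*+5/2)\varepsilon,$$
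provided that $b_1=2n+5$ and the other $b_j$ are large. The outcome depends on a finite set of points, at which $\varepsilon/2\le|G|<1/40$. It is therefore unchanged if these values are perturbed by at most some $\varepsilon'\in(0,\varepsilon)$, independent of the $b_j$.

The values of $\beta$ that put $\beta t_j$ within $\varepsilon'$ of its target modulo 1 form intervals of length $2\varepsilon'/t_j$, with period $1/t_j$. We have $q_j/2\le t_j\le Nq_j$. By choosing $b_2,\dots,b_{r+2}$ large, we can thus ensure $t_{j'}\ge t_j/\varepsilon'$ for consecutive used levels $j<j'$. Each interval for $j$ then contains one for $j'$. Starting from the interval around $\varepsilon/N$, we find a suitable $\beta\in(0,2\varepsilon)$.

Choose $\alpha$ by Lemma 2.1(ii), choose $y_0$ so that no $y_k$ is an integer, and choose $\xi$ so that $x_{k_0}\equiv-\eta$. The wraps in the accepted prefix and the relevant marks persist under small changes of the parameters. This proves (ii). ∎

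### A.3 Proof of Theorem 2.3

Add equations to $\mathcal E$ that force $z_1=n$. Let $\rho=\{y_{k_0}\}$, and now put $u_j=q_j\delta_j$. Since $x_{k_0+K}-x_{k_0}\equiv2K\rho+K(K-1)\alpha$ and $q_j\alpha\equiv\delta_j$, we have $x_{k(c)}-x_{k_0}\equiv P(c)$, where
$$P(c)=\sum_ju_jc_j^2+E(c),\qquad E(c)=\sum_jc_j(2q_j\rho-\delta_j)+2\sum_{i<j}c_ic_jq_i\delta_j.$$

The recurrence gives $q_{j+1}\delta_j-q_j\delta_{j+1}=1$. Consequently,
$$\frac1{u_j}=b_{j+1}-\frac{q_{j-1}}{q_j}-\frac{\delta_{j+1}}{\delta_j}\in(b_{j+1}-2,\,b_{j+1}].\tag{1}$$
It also gives $q_{j-1}\delta_j\le u_{j-1}u_j$, because $q_j\delta_{j-1}\ge1$. Hence
$$\delta_j\le q_i\delta_j\le u_{j-1}u_j\quad(0\le i<j),\qquad q_j\rho\le u_ju_{j+1}\quad(j<r).\tag{2}$$

Take $r$ even, and call the even levels *spacers*. Let $t=r-1$ and $u=u_t$. Level 1 is used for calibration, level $t$ generates squares, and the other odd levels hold values. We fix $r$ according to the system of equations, then a large constant $C$, and then a much larger constant $D$.

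**Lifting to the reals.** Require that the origin is marked $-$, and define $G$ and $\eta=-G(0)$ as before. Require $b_j\ge D$ for $j\le r+1$. Every inspected point will have digits at most $C$ outside level $t$. Whenever we inspect a point with $c_t=k$, we also require $e_t,\dots,ke_t$ to be near.

Write $f(k)=P(ke_t)=k^2u+k\gamma$, where $-u/2\le\gamma\le2u$. We have $0<f(1)<1/10$ and $0<f(k+1)\le6f(k)$ for $k\ge1$. At near points, $f$ is within less than $1/10$ of an integer. By induction, $f(k)<1/10$ for every inspected $k$.

It follows that $k^2u<1/5$ and $ku\le\sqrt u$. All remaining terms of $P(c)$ tend to zero as $D$ grows, so $|P(c)|<1/2$. Thus
$$G(c)=P(c)-\eta$$
at every inspected near point.

**Calibration.** Require that $e_1+2e_t$ is marked $+$, and that $e_1+Ce_s$ is marked $-$ for every spacer $s$. Since
$$P(e_1+2e_t)-P(e_1)\le12u,\qquad P(e_1+Ce_s)-P(e_1)\ge(C^2-C)u_s,$$
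every spacer satisfies $u_s<\lambda u$, where $\lambda=12/(C^2-C)$.

Put $w_j=u_j/u$ and $w_*=\eta/u$. Consider $c=e_I+ke_t$, where $I$ consists of odd levels below $t$, and let $V(c)=\sum_Iw_j+k^2$. One of any two adjacent levels is a spacer. By (2), every term of $E$ at $c$ or at $c+e_{r-2}$ therefore has magnitude at most $2\lambda u$. At both points, $P$ is within $\zeta u$ of $uV(c)$, where $\zeta=3r^2\lambda$.

Let $Z(c)$ say that $c$ is marked $-$ and $c+e_{r-2}$ is marked $+$. Then
$$Z(c)\implies|V(c)-w_*|\le\zeta.$$
We choose $C$ so that $(4r+2)\zeta<1$.

**Arithmetic.** With a fresh odd level $m$, the tests $Z(e_m+e_I)$ and $Z(e_m+e_{I'})$ enforce $\sum_Iw_j=\sum_{I'}w_j$ up to $2\zeta$. Similarly, $Z(e_m+e_i)$ and $Z(e_m+e_t)$ enforce $w_i=1$ up to $2\zeta$.

For each unknown $z$, use odd levels $i,i',m,m'$. Require $Z(e_m+e_i)$ and $Z(e_{m'}+e_{i'})$, and require that some $k\ge1$ satisfies
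$$Z(e_m+ke_t)\quad\text{and}\quad Z(e_{m'}+(k+1)e_t).$$
This is expressible because the only variable digit lies above the constant ones. We take $k$ as the value of $z$. Then $w_i$ and $w_{i'}$ are within $2\zeta$ of $z^2$ and $(z+1)^2$.

Since $2z=(z+1)^2-z^2-1$, every equation of the system becomes a linear equation in these squares and the constant 1. Move negative terms to the other side, use copies for repeated terms, and impose the resulting equality of sums. It has at most $r$ terms, each within $4\zeta$ of its intended integer. The two integer sums differ by at most $(4r+2)\zeta<1$, so they are equal. Firing therefore implies $n\in H$.

**Realizing a solution.** Given a solution, choose the corresponding positive integers $w_j$ and a large integer $w_*$, with $w_1=w_*-1$. Let $M=2C^2$. As targets for the $u_j$, take $\varepsilon$ on the spacers, $M\varepsilon$ at level $t$, and $w_jM\varepsilon$ at the other odd levels.

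Let $b_{j+1}$ be the reciprocal of the target, rounded up, and let $b_{r+2}=\lceil1/\varepsilon\rceil$. By (1), each $u_j$ meets its target up to $O(\varepsilon^2)$. Choose $\alpha$ and $y_0$ as in A.2, and choose $\xi$ so that $\eta=(w_*M+1/2)\varepsilon$.

At the inspected points, $E(c)=O(\varepsilon^2)$, apart from the negative term $-C\delta_0$ in the calibration of level 0, which only helps that test. For small $\varepsilon$, all tests pass with strict inequalities. Openness follows as in A.2. ∎

### A.4 Proof of Theorem 3.1

**Decidability.** Rescale so that all thresholds, actions, and box endpoints are integers. The *cell* of a state records the floor of each coordinate and whether that coordinate is an integer. It determines the action and membership in both boxes. If there is no double integrator, it also determines the next cell, and we search a finite graph.

Otherwise, let $y$ be the position of the double integrator and $\alpha\in[0,1)$ the fractional part of its velocity. Only $\{y\}$ changes among the fractional parts, and it rotates by $\alpha$. Let the $k$th letter be the carry $\lfloor\{y_k\}+\alpha\rfloor$, decorated with a dot if $\{y_k\}=0$. The initial cell and these letters determine all later cells.

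We treat $\alpha=0$ and $\alpha>0$ separately. In each case, the words that lead from some initial cell to an unsafe cell form a computable regular language $\mathcal L$ over this alphabet $\Sigma$. We must decide whether a rotation produces a word of $\mathcal L$. For $\alpha=0$, the possible words are $0^*$ and $\dot0^*$, so this is immediate.

Suppose that $\alpha>0$. Producing a given finite word imposes rational linear constraints on $(\{y_0\},\alpha)$, so we may assume $\alpha=p/q$ in lowest terms. Let $W$ be the Christoffel word with letters
$$\lfloor(k+1)p/q\rfloor-\lfloor kp/q\rfloor\qquad(0\le k<q),$$
and let $\dot W$ be $W$ with its first letter dotted. The words produced at this angle are exactly the factors of $\dot W^\omega$ and of $W^\omega$, according to whether $q\{y_0\}$ is an integer.

The words $W$ for $p/q\in(0,1)$ are exactly the products $UV$, where $(U,V)$ is obtained from $(0,1)$ by the rules $(U,V)\mapsto(U,UV)$ and $(U,V)\mapsto(UV,V)$ [5]. This gives the following procedure.

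1. Compute the transition morphism $\phi$ of a deterministic automaton for $\Sigma^*\mathcal L\Sigma^*$.
2. Start from the triple $(\phi(\dot0),\phi(0),\phi(1))$. Close under $(\dot g,g,g')\mapsto(\dot g,g,gg')$ and $(\dot g,g,g')\mapsto(\dot gg',gg',g')$.
3. Report a violation exactly when, for one of these triples, some power of $gg'$ or of $\dot gg'$ is accepting.

The monoid is finite, so the procedure terminates.

**Undecidability.** Violations of any given length can be found by linear arithmetic, so safety is in $\Pi^0_1$. If $\sum_i(d_i-1)\ge2$, then either two chains have length at least two, or one has length at least three. We use integer actions, so the fractional parts evolve independently of the policy.

In the first case, the second-to-last coordinates of the two chains give a clock and a linear signal. In the second case, the second-to-last coordinate of the long chain gives a clock, and twice its third-to-last coordinate gives a quadratic signal. Let $v$ be the last coordinate of the clock's chain. The initial box has $v\in I_n$ in the first case and $v\in(0,1/3)$ in the second. Its other coordinates lie in $[0,1)$.

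A wrap occurs exactly when the bit $\mathbb I[\{y_k\}\ge1/2]$ falls. Add the previous value of this bit to the automaton of Theorem 2.2 or 2.3, and number its states $0,\dots,Q-1$, starting at 0. The policy stores the state as $\lfloor v\rfloor\bmod Q$. The state, the bit, and a valid mark can all be read from $\lfloor40s\rfloor$.

Write the plant as $s'=As+Ba$. It is controllable, so there is a rational $K$ with $A+BK$ nilpotent [12]. The policy chooses an integer action with $\|a-K\lfloor s\rfloor\|_\infty\le Q$ that gives $\lfloor v'\rfloor$ the residue of the next automaton state. The closed loop is a nilpotent system with a bounded input. Its coordinates therefore stay in $[-R,R]$ for a computable integer $R$, and we take this as the safe box.

When the automaton accepts, the policy instead adds $3R$ to $v$, which leaves the box. On the safe box, the policy is constant on the cells of a finite rational grid, so it is a decision tree. It is safe if $n\notin H$, and fails on an open set if $n\in H$. ∎

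### A.5 Proof of Theorem 3.2

Membership in $\Pi^0_1$ follows as above. For hardness, we run the automaton of Theorem 2.2 in the paddle position, making one transition per bounce. Implied constants depend only on that automaton, and not on $n$ or $h$.

**Two modes.** Let $g(x)=\min(28,\max(2,x))$. The *tracking rule* says to go right if $x_p<\lfloor g(x)\rfloor$, and left otherwise. Applied in every frame, it keeps $|x_p-g(x)|\le1+4h$. Since $|g(x)-x|\le2$, it never loses for small $h$.

Choose an integer $N$ with $1<40/(Nh)<3/2$, and define $\varepsilon$ and $\alpha$ by
$$1+\varepsilon=\frac{Nh|v_y|}{40},\qquad\alpha=\frac{N\varepsilon}{1+\varepsilon}.$$
The tree uses the tracking rule unless $\alpha\in I_n$ and $0<|v_x|<h/50$. These are rational interval conditions on conserved speeds, so the mode never changes. Assume from now on that they hold. For small $h$, we have $0<16\varepsilon<1/5$, and every $\alpha\in I_n$ corresponds to a speed $|v_y|\in(1,2)$.

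Unfold the motion by setting $X=x$ or $60-x$, and $Y=y$ or $40-y$, according to whether the corresponding velocity is positive or negative. In each frame, $X$ advances by $\beta=h|v_x|$ modulo 60, and $\varphi=NY/40$ advances by $1+\varepsilon$ modulo $N$. A tree can compare either quantity with rational thresholds. Lift $\varphi$ to the reals with $\varphi_0\in[-3N/4,-N/4]$, and call $[kN,(k+1)N)$ *lap* $k$.

Call the paddle positions $15+2hi$ *sites*, and call every fourth site a *slot*. Each lap begins with a constant number of *stages*, each occupying an interval of length 16 in $\varphi$. The paddle rests during the remainder of the lap. For small $h$, every serve lies in this resting period.

**Branch stages.** Choose a set of slots, any two at least three slots apart. At a chosen slot, the paddle steps left or right according to a test. It then continues to the neighboring slot and stops. At other slots, it stays. This records the outcome of the test at the first frame of the stage.

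**Swap stages.** We also need to exchange two adjacent slots, although the phase $\{\varphi\}$ is arbitrary and drifts. Label their sites $-2$ and $2$. Let $\tau$ be $\lfloor\varphi\rfloor$ minus the start of the stage, and consider these paths.

| $\tau$ | $\le2$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\ge10$ |
|---|---|---|---|---|---|---|---|---|---|
| $A_1$ | −2 | −2 | −1 | 0 | 1 | 2 | 2 | 2 | 2 |
| $A_2$ | −2 | −1 | 0 | 1 | 1 | 2 | 2 | 2 | 2 |
| $A_3$ | −2 | −1 | 0 | 1 | 2 | 2 | 2 | 2 | 2 |
| $B_1$ | 2 | 2 | 2 | 1 | 0 | −1 | −2 | −2 | −2 |
| $B_2$ | 2 | 2 | 2 | 2 | 2 | 1 | 0 | −1 | −2 |
| $B_3$ | 2 | 2 | 1 | 0 | −1 | −2 | −2 | −2 | −2 |

Define *plans* $0,\dots,4$ to be
$$(A_1,B_1),\ (A_1,B_2),\ (A_2,B_2),\ (A_2,B_3),\ (A_3,B_3).$$
In the union of two consecutive plans, no $A$-path meets a $B$-path at the same $\tau$.

When $\{\varphi\}\in[i/5,(i+1)/5)$, the paddle takes the next step of a path of plan $i$ if it lies on one. Otherwise, for $i\ge1$, it follows the path of plan $i-1$ on which it lies.

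Since $16\varepsilon<1/5$, the index $i$ changes at most once during the stage. Until then, the paddle follows one plan. After a change from $i-1$ to $i$, it remains on paths of its own kind. At a change from 4 to 0, the value of $\tau$ skips an integer, and the identities
$$A_1(\tau+1)=A_3(\tau),\qquad B_1(\tau+1)=B_3(\tau)$$
place the paddle on plan 0. In every case, the slots are exchanged.

**Arbitrary updates.** Divide the slots into blocks of $\Pi\ge3$, and apply each stage periodically. Periodic adjacent swaps generate all bijections $f:\mathbb Z\to\mathbb Z$ with $f(i+\Pi)=f(i)+\Pi$ whose total displacement over a period is zero [7, §8.3].

Any periodic injection on a proper subset of the residue classes extends to such a bijection. To see this, extend it to any periodic bijection, and then shift an unused class by a multiple of $\Pi$ to cancel the displacement. Two classes can also be merged, by making the desired slots adjacent and applying a branch with a constant test. Hence a fixed sequence of stages implements any periodic map on a proper subset of the classes.

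Let a memory value consist of the automaton state, the previous clock bit, and four new bits. If there are $M$ such values, take $\Pi=3M$ and store value $m$ in slot $3m+1$ of a block. Align the blocks so that $x_p=15$ represents the initial value. A branch followed by an update records one bit. In each lap, we record, in order:

1. the *clock bit*, which says whether $\varphi\bmod N\ge1/2$;
2. whether $\{X\}\ge1/2$;
3. whether $X$ is within $1/30$ of an integer;
4. the direction given by the tracking rule.

A final update advances the automaton. It also moves the paddle one block in the recorded direction, unless the automaton has already fired. We make firing permanent. The policy depends on finitely many rational threshold tests, so it is a decision tree.

**The observation.** Let $y_k=\varphi_0/(1+\varepsilon)+k\alpha$. For an integer $0\le o<N$, the first frame with $\varphi\ge kN+o$ has index
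$$\Big\lceil\frac{kN+o-\varphi_0}{1+\varepsilon}\Big\rceil=kN+o-\Big\lfloor y_k+\frac{o\alpha}N\Big\rfloor.\tag{3}$$
For $o=0$, this frame has $\varphi-kN=(1+\varepsilon)\{y_k\}$. The clock bit therefore falls exactly at the wraps.

Let $x_k$ be $X$ modulo 1 when the second bit is read, and let $o$ be the offset of that stage. If $k+1$ is not a wrap, the floor in (3) equals $\lfloor y_k\rfloor$. Thus $x_k$ is a linear signal with $\kappa=1$ and $\xi=X_0+\beta o$.

The ball moves horizontally by less than $h$ in a lap. For $h<1/200$, the second and third bits therefore give a valid mark. So the paddle runs the automaton on an observation as defined in Section 2.

**The outcome.** Until the automaton fires, the paddle's block moves by $8\Pi h>h$ per lap, as directed by the tracking rule. The paddle stays within $O(h)$ of its block. Hence $|x_p-g(x)|\le1+O(h)$, so for small $h$ the paddle is never clipped and never misses. If $n\notin H$, the policy never loses.

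If $n\in H$, apply Theorem 2.2(ii). For serves with $v_x,v_y>0$, the parameters $(\alpha,y_0,\beta,\xi)$ depend continuously on the serve. They cover all $\alpha\in I_n$, all sufficiently small $\beta>0$, and fixed unit intervals of $y_0$ and $\xi$. The automaton therefore fires on a nonempty open set of serves.

Afterward, the paddle stays within $O(h)$ of one point, while the ball slowly crosses the court. The ball eventually remains at horizontal distance greater than 4 from the paddle for longer than a lap, and the game is lost. ∎

### A.6 Proof of Corollary 3.3

A computable bound would let bounded model checking decide correctness. A sound and complete proof system would also decide it, by searching for proofs and losing plays in parallel. Both contradict Theorem 3.2.

The dynamics are semialgebraic. By Tarski's theorem, we can decide whether an inductive invariant exists with a given Boolean structure and given polynomial degrees. These templates form a sound proof system, so the last claim follows. ∎

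### A.7 Proof of Theorem 3.4

Apply the hardness construction of A.4 to one double integrator, with a clock and no signal, and with initial velocity in $(0,1/3)$. The automaton remembers, modulo 4, the first distance between consecutive wraps. It fires if a later distance differs from this one by 2 modulo 4. These distances take at most two consecutive values, so the policy is safe.

For $y_0=0$ and $\alpha=1/b$ with $4\mid b$, the plant reaches the third wrap in a state $(y^*,v^*+1/b)$, where $y^*$ and $v^*$ are integers. The state is bounded, so the same pair $(y^*,v^*)$ occurs for infinitely many $b$.

A semialgebraic invariant containing these states must contain $(y^*,v^*+\alpha)$ for every sufficiently small $\alpha>0$. Take $\alpha=1/b$ with $b$ large and $b\equiv2\pmod4$. From this state, the remembered residue is 0, but the next distance between wraps is $b$. The automaton fires and the trajectory leaves the safe box, which is a contradiction. ∎
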